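# A Ridge Just Far Enough: The Exact Limit of Negative Regularization under a Representation Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares on a restricted representation can be over-shrunk even when no penalty is applied, so a negative ridge penalty may improve it. We determine by how much. Suppose that the ratio of features to observations tends to $\gamma\in(0,1)$ and that the design is of Marchenko–Pastur type. Then no feasible negative penalty reduces the excess risk of least squares by more than the asymptotic factor

$$K(\gamma)=\frac{1+\gamma-\gamma^2}{(1-\gamma)^3}.$$

The bound allows misspecified responses and arbitrary covariance, and under a mild moment condition it covers penalties chosen in hindsight. It is attained for every covariance matrix and every nonzero oracle coefficient. The extremal design is Gaussian apart from a few unusually short observations, whose expected number may diverge arbitrarily slowly. If that number stays bounded, the factor is one.

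## 1 Introduction

Kim and Oh [1] propose negative regularization as a remedy for over-shrinkage when a regression function is learned through a fixed $m$-dimensional representation. With more observations than features, the ridge objective remains well posed on an interval of negative penalties. Their sign-switch theorem gives a condition under which a positive baseline penalty should be lowered.

That theorem leaves the value of the feasible negative interval undetermined. Their derivative formula shows that, with positive noise, their surrogate risk decreases wherever the net penalty is nonpositive. The optimal net penalty is therefore never negative. However, the surrogate replaces the sample covariance by its mean and treats the residual as noise. Under a bottleneck, the residual contains a function of the input, so it can depend on the matrix being inverted.

We keep this dependence and ask how much a negative net penalty can gain. The answer is an explicit function of the aspect ratio $\gamma=\lim m/n$. It is about $1.5$ at $\gamma=0.1$, exactly $10$ at $\gamma=1/2$, and $1090$ at $\gamma=0.9$.

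The paper makes four contributions.

- **A lower bound over the whole feasible negative interval.** We prove a risk floor for every tuning rule and every fixed shape of quadratic anti-shrinkage. It limits the gain over least squares to $K(\gamma)$.
- **A matching construction for every spectral geometry.** For any prescribed covariance and nonzero restricted oracle, we give a problem in which one explicit negative penalty beats all nonnegative penalties by the factor $K(\gamma)$.
- **A threshold for any gain.** The largest possible factor jumps from $1$ to $K(\gamma)$ when the expected number of short observations changes from bounded to divergent.
- **A relative-error formula for misspecified least squares.** We identify a term that is absent when approximation error is treated as independent noise. Anti-shrinkage can reduce only this term.

## 2 Related Work

### 2.1 Negative Regularization

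Negative optimal penalties are well established in overparameterized regression, where weak features supply implicit shrinkage [2, 3, 4]. Recent work develops inflated interpolators and negative-shifted gradient descent in that regime [5, 6].

The closest result for $m<n$ is due to Patil, Du and Tibshirani [7, Theorem 2]. For features with i.i.d. whitened coordinates and arbitrary responses with bounded moments, they show that the limiting in-distribution risk has a nonnegative minimizer. Their negative underparameterized optima require a distribution shift. We use no shift, allow dependent coordinates, and control errors relative to the excess risk. We know of no earlier sharp bound on the gain from negative penalties in this setting.

### 2.2 Misspecified Least Squares

Standard proportional asymptotics treat approximation error as additional noise [7, 8]. Cheng and Montanari [9] obtain multiplicative risk approximations in well-specified models. Misspecified least squares is known to be biased, and Chang, Kuchibhotla and Rinaldo [10] correct this bias for inference. Vaškevičius and Zhivotovskiy [11] use observations of unequal leverage to show that least squares can be suboptimal. Our construction also exploits unequal leverage, but only on a vanishing fraction of the sample.

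### 2.3 Resolvent Methods

Concentration of quadratic forms is the standard condition for the Marchenko–Pastur law without independent coordinates [12, 13]. Our leave-one-out identities and Lemma 7 belong to that tradition. The new steps are to track a residual that depends on the design, at relative accuracy, and to compare the resulting risks over all feasible negative penalties.

## 3 Theory

### 3.1 Problem Setup

We observe $n$ i.i.d. copies of $(X,Y)$ and use a representation $\phi(X)\in\mathbb R^m$. Both $\phi(X)$ and $Y$ have finite second moments. All objects may depend on $n$, and $m/n\to\gamma\in(0,1)$.

As in [1], let $\Sigma=\mathbb E[\phi\phi^\top]\succ0$ and $\beta^\dagger=\Sigma^{-1}\mathbb E[\phi Y]$. Write $\hat\Sigma_n$ and $\hat g_n$ for the sample means of $\phi\phi^\top$ and $\phi Y$. Let $\mu_m$ and $\hat\mu_m$ be the smallest eigenvalues of $\Sigma$ and $\hat\Sigma_n$. The estimator and the excess risk are

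$$\hat\beta_\lambda=(\hat\Sigma_n+\lambda I)^{-1}\hat g_n\quad(\lambda>-\hat\mu_m),\qquad \mathcal E(\beta)=\|\Sigma^{1/2}(\beta-\beta^\dagger)\|^2 .$$

Throughout, $\lambda$ is the net penalty. Define

$$x=\Sigma^{-1/2}\phi(X),\qquad r=Y-\phi(X)^\top\beta^\dagger,\qquad \ell=\|x\|^2/n,$$

$$S=\frac1n\sum_i x_ix_i^\top,\qquad \xi=\frac1n\sum_i r_ix_i,\qquad V=\mathbb E\|\xi\|^2=\mathbb E[r^2\ell].$$

Thus $\mathbb E[xx^\top]=I$ and $\mathbb E[rx]=0$. The quantity $V$ is the classical sandwich approximation to the excess risk of least squares. We always assume $0<V<\infty$.

**Definition 1 (Regular design).** The design is *regular* if, for positive constants $\kappa,c_-,c_+$ independent of $n$:

- (D1) $\mathbb E(u^\top x)^4\le\kappa\|u\|^4$ for all $u$;
- (D2) $\sup_{\|A\|\le1}\mathbb E|x^\top Ax-\operatorname{tr}A|=o(n)$;
- (D3) $\mathbb P(c_-I\preceq S\preceq c_+I)\to1$.

These conditions hold when $x$ has i.i.d. standardized coordinates from a fixed law with finite fourth moment. They place no restriction on $\Sigma$.

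**Definition 2 (Diffuse residual).** The residual is *diffuse* if

$$\|\mathbb E[r^2xx^\top]\|=o(nV),\qquad \mathbb E[r^4\ell^2]=o(nV^2).$$

Since $\operatorname{tr}\mathbb E[r^2xx^\top]=nV$, the first condition prevents one direction from carrying a fixed share of $\xi$. The second does the same for one observation. Both hold, for example, if $x$ is Gaussian and $\mathbb Er^8=O((\mathbb Er^2)^4)$.

Our object of study is the hindsight gain

$$\Gamma_n=\frac{\mathcal E(\hat\beta_0)}{\inf_{-\hat\mu_m<\lambda\le0}\mathcal E(\hat\beta_\lambda)} .$$

It bounds the gain of every rule that selects a negative penalty, including rules that know the distribution.

### 3.2 Risk Floor on the Feasible Negative Interval

Call an observation *short* if $\ell<\gamma/2$, and let $\pi_n$ be the probability of this event. By (D2), $\pi_n\to0$. Define

$$w=\mathbb E[rx\,\mathbf 1\{\ell\ge\gamma/2\}]=-\mathbb E[rx\,\mathbf 1\{\ell<\gamma/2\}],$$

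$$N=\frac1{1-\gamma}\,\mathbb E\left[(r-x^\top w)^2\frac{\ell}{(1-\gamma+\ell)^2}\right].$$

The vector $w$ measures how strongly the ordinary and the short observations pull the fit in opposite directions.

**Theorem 1 (Risk floor).** *For a regular design and a diffuse residual,*

$$\mathcal E(\hat\beta_0)=N+K(\gamma)\,\gamma\|w\|^2+o_{\mathbb P}(V),\tag{1}$$

$$\inf_{-\hat\mu_m<\lambda\le0}\mathcal E(\hat\beta_\lambda)\ \ge\ N+\gamma\|w\|^2-o_{\mathbb P}(V).\tag{2}$$

*The bound (2) also holds for the penalty $\lambda(\beta-b)^\top P(\beta-b)$, for any deterministic $b$ and $P\succeq0$. The infimum is then over all $\lambda\le0$ with $\hat\Sigma_n+\lambda P\succ0$.*

If the residual is independent centered noise of variance $\sigma^2$, then $w=0$ and (1) gives the familiar $\sigma^2\gamma/(1-\gamma)$. In general, anti-shrinkage cannot reduce $N$, and it can divide the second term by at most $K(\gamma)$.

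**Corollary 2 (Maximal gain).** *Under the assumptions of Theorem 1,*

$$\Gamma_n\le K(\gamma)+o_{\mathbb P}(1).$$

*If also $n\pi_n=O(1)$ or $\mathbb Er^2=O(V)$, then $\Gamma_n\to1$ in probability.*

For deterministic penalties and expected risk, the same constant applies without diffuseness. We restrict the expectations to a high-probability event, since the estimators need not exist on every sample.

**Theorem 3 (Expected risk for arbitrary responses).** *Let the design be regular. Let $\lambda_n\le0$ be deterministic, with $\mathbb P(\hat\Sigma_n+\lambda_nI\succeq2c\Sigma)\to1$ for some fixed $c>0$. Put $\Omega=\{\hat\Sigma_n+\lambda_nI\succeq c\Sigma\}$. Then*

$$\mathbb E[\mathcal E(\hat\beta_0);\Omega]\le K(\gamma)\,\mathbb E[\mathcal E(\hat\beta_{\lambda_n});\Omega]+o(V).$$

Appendices B and C contain the proofs.

### 3.3 Sign-Switch without a Baseline

Fix any sequences $\Sigma\succ0$ and $\beta^\dagger\ne0$, and any $q=q_n$ with $q\to0$ and $nq\to\infty$. Set

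$$e=\frac{\Sigma^{-1/2}\beta^\dagger}{\|\Sigma^{-1/2}\beta^\dagger\|},\qquad \rho=\mu_m\|\Sigma^{-1/2}\beta^\dagger\| .$$

Let $X=(J,g,g_\perp)$ have independent components $J\sim\mathrm{Bernoulli}(q)$, $g\sim\mathcal N(0,1)$ and $g_\perp\sim\mathcal N(0,I-ee^\top)$. Define

$$\phi(X)=\Sigma^{1/2}\Big(ge+\frac{1-J}{\sqrt{1-q}}\,g_\perp\Big),\qquad Y=\phi(X)^\top\beta^\dagger+\rho(q-J)g+\varepsilon,\tag{3}$$

where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $0\le\sigma=o(\rho q)$. This is an instance of the model of [1], with homoskedastic noise and a regression function outside the span of the representation.

**Theorem 4 (Attainment).** *Problem (3) has covariance $\Sigma$, restricted oracle $\beta^\dagger$, a regular design, a diffuse residual, and $\pi_n\sim q$. The penalty*

$$\lambda^\star=-\gamma(2-\gamma)\,q\,\mu_m$$

*is feasible with probability tending to one. Moreover, in probability,*

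$$\frac{\mathcal E(\hat\beta_{\lambda^\star})}{\rho^2q^2}\to\gamma,\qquad \frac{\inf_{\lambda\ge0}\mathcal E(\hat\beta_\lambda)}{\rho^2q^2}\to\gamma K(\gamma),\qquad \Gamma_n\to K(\gamma).$$

The mechanism is easiest to see when $\Sigma=I$ and $\sigma=0$, so that $Y=(1+q-J)\,\phi^\top\beta^\dagger$. Observations with $J=1$ lie along the signal and have almost zero response. They act like the pseudo-observations that implement a positive ridge penalty, and the negative penalty cancels part of their effect.

Corollary 2 and Theorem 4 together give the threshold. With a bounded expected number of short observations there is no asymptotic gain, while $\log\log n$ of them can produce the full factor $K(\gamma)$. Theorem 4 is proved in Appendix D.

### 3.4 Automatic Selection

The selector of [1] minimizes the training error plus $2\sigma^2n^{-1}\operatorname{tr}[\hat\Sigma_n(\hat\Sigma_n+\lambda I)^{-1}]$ over positive net penalties. Enlarging its grid does not recover the gain.

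**Corollary 5 (Loss of the SURE selector).** *In problem (3) with $\sigma>0$, let $\hat\lambda$ minimize this criterion over a set of feasible penalties that is nonnegative or contains zero. Then*

$$\mathcal E(\hat\beta_{\hat\lambda})\ge\big(K(\gamma)-o_{\mathbb P}(1)\big)\,\mathcal E(\hat\beta_{\lambda^\star}).$$

Indeed, at a feasible $\lambda<0$ the training error is at least that of least squares and the trace exceeds $m$. Hence $\hat\lambda\ge0$, and Theorem 4 applies. The criterion estimates risk at the observed inputs, whereas this gain occurs at new inputs.

### 3.5 Role of the Assumptions

**Proposition 6 (Unbounded gain outside the class).** *Fix $\gamma\in(0,1)$.*

1. *For every $L$, there is a problem satisfying (D1) and (D3), with a diffuse residual, for which $\mathbb P(\Gamma_n>L)\to1$.*
2. *There is a problem with a regular design for which $\liminf\mathbb P(\Gamma_n=\infty)\ge1/2$.*

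Thus neither (D2) nor diffuseness can be dropped from Corollary 2. Both examples are given in Appendix D.

## 4 Discussion

### 4.1 Where the Over-Shrinkage Comes From

In [1], alignment with weak eigendirections gives a sufficient condition for lowering a positive baseline. It does not determine whether the net penalty should cross zero. Every pair $(\Sigma,\beta^\dagger)$ with $\beta^\dagger\neq0$ occurs in a well-specified Gaussian problem with limiting gain one, and also in problem (3) with limiting gain $K(\gamma)$. The two problems are distinguished by $w$.

Theorem 1 also limits an extension suggested in [1], namely anti-shrinkage adapted to the spectrum. No deterministic quadratic shape improves the constant, even if it is designed with knowledge of the distribution.

### 4.2 Limitations and Future Work

The results are asymptotic and concern excess risk, the criterion used in [1]. By Corollary 2, a persistent gain requires $V=o(\mathbb Er^2)$. It is then a large relative change in estimation error and a small relative change in total test error.

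The penalty $\lambda^\star$ uses population quantities, and we do not analyze a selector that attains its risk. The sharp constant for designs violating (D2), such as elliptical designs with a given radial law, remains open.

## 5 Conclusion

A representation bottleneck can make a negative net ridge penalty optimal with more observations than features, no baseline shrinkage and no distribution shift. For regular designs and diffuse residuals, the largest asymptotic gain in excess risk is exactly $(1+\gamma-\gamma^2)/(1-\gamma)^3$.

## Appendix A. Additional Notation and Technical Setup

For the penalty $\lambda(\beta-b)^\top P(\beta-b)$, the normal equations give

$$\mathcal E(\hat\beta_\lambda)=\|(S-T)^{-1}(\xi+v)\|^2,\tag{4}$$

where

$$T=-\lambda\Sigma^{-1/2}P\Sigma^{-1/2},\qquad v=-\lambda\Sigma^{-1/2}P(\beta^\dagger-b).$$

Ridge is the case $P=I$, $b=0$. Feasibility means $S\succ T$, and $\lambda\le0$ gives $T\succeq0$.

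In Appendices B and C the design is regular. We divide $r$ and $v$ by $\sqrt V$, so that $V=1$. Then

$$\|w\|^2\le\mathbb E[r^2\mathbf 1\{\ell\ge\gamma/2\}]\le2/\gamma,\qquad N=O(1).$$

In the lemmas, $T$ and $v$ are deterministic sequences with $0\preceq T\preceq2I$ and $\|v\|=O(1)$. For $\operatorname{Re}\omega>\|T\|$, define

$$Q=(\omega I-T)^{-1},\qquad a=\frac1{1+\operatorname{tr}Q/n},\qquad \bar h=\frac{x^\top Qx}n,\qquad p=v-(1-a)w,$$

$$\zeta_n(\omega)=\omega-a,\qquad \Psi_n(\omega)=\mathbb E\Big[r^2\frac{\bar h}{1+\bar h}\Big]+p^\top Qp .$$

Both $\operatorname{tr}Q$ and $\bar h$ have nonnegative real part, and $|\bar h|\le\|Q\|\ell$. Hence $\zeta_n$ and $\Psi_n$ are analytic. They are bounded uniformly in $n$ on bounded sets where $\operatorname{Re}\omega-\|T\|$ is bounded away from zero.

For real $\omega\ge4$, put $A=\zeta_n(\omega)I-T\succeq I$ and $G=(S+A)^{-1}$. Then $Q=(aI+A)^{-1}$. Subscripts on $S$ and $G$ indicate omitted observations, with the normalization $1/n$ retained. These resolvents all lie between $0$ and $I$. We write $h_1=x_1^\top G_1x_1/n\le\ell_1$.

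We use two standard inequalities. The Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on observation $i$. For independent centered vectors,

$$\mathbb E\Big\|\sum_i\psi_i\Big\|^4\le\sum_i\mathbb E\|\psi_i\|^4+3\Big(\sum_i\mathbb E\|\psi_i\|^2\Big)^2.\tag{5}$$

## Appendix B. Resolvent Equivalents under Misspecification

Fix a real $\omega\ge4$ throughout this appendix.

### B.1 Deterministic directions

**Lemma 7.** *For $H\in\{G,G_1,G_{12}\}$,*

$$\sup_{\|u\|,\|u'\|\le1}\mathbb E|u^\top(H-Q)u'|^2\to0 .$$

*If $x$ is independent of $H$, then $(1+x^\top Hx/n)^{-1}-a\to0$ in probability.*

*Proof.* For a unit vector $u$, the Sherman–Morrison formula gives

$$0\le u^\top(G_1-G)u\le(u^\top G_1x_1)^2/n.$$

The right side has second moment at most $\kappa/n^2$, and the same bound holds for $G_{12}-G_1$. Efron–Stein gives $\operatorname{Var}(u^\top Gu)\le\kappa/n$. Averaging over a basis yields $(\operatorname{tr}H-\mathbb E\operatorname{tr}G)/n\to0$ in $L^2$.

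Put $\tilde a=(1+\mathbb E\operatorname{tr}G/n)^{-1}$. By (D2), $(1+x^\top Hx/n)^{-1}-\tilde a\to0$ in probability, and hence in $L^2$ by boundedness. Exchangeability gives

$$I=\mathbb E[(S+A)G]=\mathbb E\frac{x_1x_1^\top G_1}{1+h_1}+A\,\mathbb EG .$$

By (D1), replacing $(1+h_1)^{-1}$ by $\tilde a$ costs at most $\sqrt\kappa\,\|(1+h_1)^{-1}-\tilde a\|_{L^2}=o(1)$ in operator norm. Therefore $\|\mathbb EG-(\tilde aI+A)^{-1}\|\to0$.

Taking traces shows that $\varphi(\tilde a)=1+o(1)$, where

$$\varphi(t)=t+n^{-1}\operatorname{tr}[t(tI+A)^{-1}].$$

Since $\varphi(a)=1$ and $\varphi'\ge1$ on $[0,\infty)$, we get $\tilde a-a\to0$. The variance bound and polarization finish the proof. ∎

### B.2 Reweighted residuals

**Lemma 8.** *Let $H$ be independent of $(x,r)$, and let $f=f_n(x,H)$ satisfy $|f|\le C\min(1,\ell)$. Suppose $f-c_n\to0$ in probability for a bounded deterministic sequence $c_n$. Then $\|\mathbb E[rxf\mid H]-c_nw\|$ is uniformly bounded and tends to zero in $L^2$.*

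*Proof.* Put $\chi=(f-c_n\mathbf 1\{\ell\ge\gamma/2\})/\sqrt\ell$, with $\chi=0$ when $\ell=0$. This variable is uniformly bounded. It tends to zero in probability because $\pi_n\to0$. For a unit vector $u$, Hölder's inequality and $V=1$ give

$$\big|u^\top(\mathbb E[rxf\mid H]-c_nw)\big|=\big|\mathbb E[r\sqrt\ell\cdot u^\top x\cdot\chi\mid H]\big|\le\kappa^{1/4}\,\mathbb E[\chi^4\mid H]^{1/4}.$$

Take the supremum over $u$. ∎

### B.3 The residual quadratic form

**Lemma 9.** *Let $Z=(\xi+v)^\top G(\xi+v)$. Then $\mathbb EZ-\Psi_n(\omega)\to0$. If the residual is diffuse, then also $\operatorname{Var}Z\to0$.*

*Proof.* For $H\in\{G_1,G_{12}\}$ and an independent pair $(x,r)$, put $h=x^\top Hx/n$. Since $\mathbb E[rx]=0$,

$$B(H):=\mathbb E\Big[\frac{rx}{1+h}\,\Big|\,H\Big]=-\mathbb E\Big[rx\frac h{1+h}\,\Big|\,H\Big].$$

By Lemmas 7 and 8, $B(H)$ is bounded and $B(H)+(1-a)w\to0$ in $L^2$.

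*Terms involving $v$.* Lemma 7 gives $\mathbb E[v^\top Gv]=v^\top Qv+o(1)$. By exchangeability and Sherman–Morrison,

$$\mathbb E[\xi^\top Gv]=\mathbb E[B(G_1)^\top G_1v]=-(1-a)w^\top Qv+o(1).$$

*Diagonal terms of $\xi^\top G\xi$.* Their total expectation is $\mathbb E[r_1^2h_1/(1+h_1)]$. Conditioning on observation 1 shows that this differs from $\mathbb E[r^2\bar h/(1+\bar h)]$ by at most

$$\mathbb E[r^2\ell]\,\sup_{\|u\|=1}\mathbb E|u^\top(G_1-Q)u|=o(1).$$

*Off-diagonal terms.* Their total expectation is $(1-1/n)\,\mathbb E[r_1r_2x_1^\top Gx_2]$. Put $H=G_{12}$, $h_{ij}=x_i^\top Hx_j/n$ and $\Pi=(1+h_{11})(1+h_{22})$. The Woodbury formula gives

$$x_1^\top Gx_2=\frac{nh_{12}}{\Pi-h_{12}^2}.$$

Since $h_{12}^2\le h_{11}h_{22}$, the denominator is at least one. Replacing it by $\Pi$ therefore changes the expression by at most $n|h_{12}|^3/\Pi$.

By (D1) and $H^2\preceq H$, the expectation of $|h_{12}|^3$ over $x_2$ is at most $\kappa^{3/4}(h_{11}/n)^{3/2}$. Using $2|r_1r_2|\le r_1^2+r_2^2$ and symmetry, the resulting error is at most

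$$n\,\mathbb E\frac{r_1^2|h_{12}|^3}{1+h_{11}}\le\frac{\kappa^{3/4}}{\sqrt n}\,\mathbb E\frac{r_1^2h_{11}^{3/2}}{1+h_{11}}\le\frac{\kappa^{3/4}}{\sqrt n}\,\mathbb E[r^2\ell]\to0 .$$

The main term factorizes given $H$:

$$\mathbb E\frac{r_1r_2\,x_1^\top Hx_2}{\Pi}=\mathbb E[B(H)^\top HB(H)]=(1-a)^2w^\top Qw+o(1).$$

Adding the contributions gives $\mathbb EZ=\Psi_n(\omega)+o(1)$.

*Variance.* Let $y=\xi+v-r_1x_1/n$, $Z_1=y^\top G_1y$ and $\hat r=x_1^\top G_1y$. Sherman–Morrison gives

$$Z-Z_1=\frac{r_1^2h_1+2r_1\hat r-\hat r^2}{n(1+h_1)} .$$

The vector $G_1y$ is independent of observation 1. Efron–Stein therefore gives

$$\operatorname{Var}Z\le\frac3n\Big(\mathbb E[r^4\ell^2]+4\|\mathbb E[r^2xx^\top]\|\,\mathbb E\|y\|^2+\kappa\,\mathbb E\|y\|^4\Big).$$

For a diffuse residual, (5) yields $\mathbb E\|y\|^4=O(1)$, and the right side tends to zero. ∎

## Appendix C. Continuation to the Feasible Negative Interval

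### C.1 A deterministic comparison

The next lemma carries the preceding formulas from large positive shifts to shift zero. Part (a) requires no margin from the feasibility boundary.

**Lemma 10.** *Let $\nu_n,\varrho_n$ be nonnegative measures on $(0,\infty)$, where $\nu_n$ has bounded mass and $\varrho_n$ has mass at most one. Put*

$$F_n(z)=\int\frac{\nu_n(d\mu)}{\mu+z},\qquad f_n(z)=\int\frac{\varrho_n(d\mu)}{\mu+z}.$$

*Suppose that, for every rational $\omega\ge4$,*

$$F_n(\zeta_n(\omega))-\Psi_n(\omega)\to0,\qquad f_n(\zeta_n(\omega))-\frac1{\omega-\|T\|}\to0.\tag{6}$$

*(a) Then $\int\mu^{-2}\,d\nu_n\ge N+\gamma\|w\|^2-o(1)$.*

*(b) If also $T=0$ and $\nu_n$ is supported in $[c,\infty)$ for a fixed $c>0$, then*

$$\int\mu^{-2}\,d\nu_n=N+\gamma\|w\|^2+\frac{\|v-\gamma(2-\gamma)w\|^2}{(1-\gamma)^3}+o(1).$$

*Proof.* It suffices to prove the claims along a further subsequence of any subsequence. By Montel's theorem, we may assume that:

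- $\|T\|\to\tau$;
- $\zeta_n\to\zeta$ and $\Psi_n\to\Psi$ locally uniformly on $\operatorname{Re}\omega>\tau$;
- $F_n\to F$ and $f_n\to f$ locally uniformly on $\operatorname{Re}z>0$.

The derivatives then converge as well.

*Step 1: every positive shift is reached.* Let $(\omega_0,\infty)$ be the unbounded component of $\{\omega>\tau:\zeta(\omega)>0\}$. It contains $[4,\infty)$, because $\zeta(\omega)\ge\omega-1$. By (6) and real analyticity,

$$F(\zeta(\omega))=\Psi(\omega),\qquad f(\zeta(\omega))=\frac1{\omega-\tau}\qquad(\omega>\omega_0).\tag{7}$$

Since $f(z)\le1/z$ for $z>0$, we have $0<\zeta(\omega)\le\omega-\tau$ on this interval. It follows that $\zeta(\omega)\to0$ as $\omega\downarrow\omega_0$. This comes from the last inequality if $\omega_0=\tau$, and from maximality of the component otherwise.

Differentiating the second identity in (7) and using $f'\le0$ gives $\zeta'>0$ on $(\omega_0,\infty)$. Thus, for each $\epsilon>0$, there is a unique $\omega>\omega_0$ with $\zeta(\omega)=\epsilon$. Fix this $\omega$.

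*Step 2: the risk at shift $\epsilon$.* Define

$$d=\frac{\operatorname{tr}Q^2/n}{(1+\operatorname{tr}Q/n)^2},\qquad k=\frac{x^\top Q^2x/n}{(1+\bar h)^2}.$$

Then $a'=d$, $p'=dw$, and $\zeta_n'=1-d\to\zeta'(\omega)>0$. Differentiation gives

$$-\Psi_n'(\omega)=\mathbb E[r^2k]-d^2\|w\|^2+\|Qp-dw\|^2.$$

For large $n$, $\|Q\|$ is bounded, so $0\le k\le C\min(1,\ell)$. By (D2), $k-d\to0$ in probability. Lemma 8 and (D1), respectively, give

$$\mathbb E[r\,(x^\top w)\,k]=d\|w\|^2+o(1),\qquad \mathbb E[(x^\top w)^2k]=d\|w\|^2+o(1).$$

Hence $\mathbb E[r^2k]=\mathbb E[(r-x^\top w)^2k]+d\|w\|^2+o(1)$. Differentiating the first identity in (7) now yields

$$\int\frac{d\nu_n}{(\mu+\epsilon)^2}=d\|w\|^2+\frac{\mathbb E[(r-x^\top w)^2k]+\|Qp-dw\|^2}{1-d}+o(1).\tag{8}$$

*Step 3: comparison with least squares.* Since $T\succeq0$, we have $Q\succeq I/\omega$. Consequently,

$$\epsilon=\zeta(\omega)\ge\omega-\frac\omega{\omega+\gamma}=\frac\omega{\omega+\gamma}\,(\omega+\gamma-1).$$

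If $\omega\ge1-\gamma$, the factor $\omega/(\omega+\gamma)$ is at least $1-\gamma$. In all cases, therefore,

$$\omega\le\frac{1-\gamma}\theta,\qquad\text{where }\ \theta=\Big(1+\frac\epsilon{(1-\gamma)^2}\Big)^{-1}.$$

Cauchy–Schwarz gives $x^\top Q^2x/n\ge\bar h^2/\ell$ for $x\ne0$. Since $\bar h\ge\ell/\omega$,

$$k\ge\frac1\ell\Big(\frac{\bar h}{1+\bar h}\Big)^2\ge\frac\ell{(\omega+\ell)^2}\ge\frac{\theta^2\ell}{(1-\gamma+\ell)^2}.$$

The same argument with traces gives $d\ge\theta^2\gamma-o(1)$. Dropping $\|Qp-dw\|^2$ from (8), we obtain

$$\int\mu^{-2}d\nu_n\ge\theta^2\gamma\|w\|^2+\frac{\theta^2(1-\gamma)}{1-\theta^2\gamma}\,N-o(1).$$

Since $N$ and $w$ are bounded, letting $\epsilon\downarrow0$ proves (a).

*Step 4: the case $T=0$.* Here $\zeta(\omega)=\omega-\omega/(\omega+\gamma)$, so $\omega\to1-\gamma$ as $\epsilon\downarrow0$. In (8) we have

$$Q=\frac I\omega,\qquad k=\frac{\ell}{(\omega+\ell)^2},\qquad a\to\frac{\omega}{\omega+\gamma},\qquad d\to\frac{\gamma}{(\omega+\gamma)^2}.$$

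At $\omega=1-\gamma$, these values give $Qp-dw=(v-\gamma(2-\gamma)w)/(1-\gamma)$. The left side of (8) is within a factor $(1+\epsilon/c)^2$ of $\int\mu^{-2}d\nu_n$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves (b). ∎

### C.2 Proof of Theorem 1

Along a penalty path, (4) has the form $T=tD$ and $v=se$, with $t\ge0$ and $s\in\mathbb R$. Here $D\succeq0$ and $e$ are deterministic, and $\|D\|=\|e\|=1$. We prove (2) with the infimum taken over all $(t,s)$ such that $S\succ tD$.

Suppose the bound fails. Then there is $\eta>0$ such that, along a subsequence and with probability bounded below, some feasible pair has risk less than $N+\gamma\|w\|^2-\eta$.

*Reduction to a compact set.* Let $u$ be a unit top eigenvector of $D$. By (D1), $u^\top Su\to1$ in probability. Using (D3) and $\mathbb E\|\xi\|^2=1$, we may intersect the failure event with

$$\{u^\top Su\le2,\ \|S\|\le c_+,\ \|\xi\|\le C\}$$

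for a large constant $C$, keeping its probability bounded below. On this event, feasibility forces $t\le2$. Also $\|\xi+se\|\le c_+\|(S-tD)^{-1}(\xi+se)\|$, so a violating pair has $|s|\le M$ for a constant $M$.

*Uniform approximation.* For rational $\omega\ge4$, put

$$\Delta_n(\omega)=\sup_{0\le t\le2,\ |s|\le M}\Big(|Z-\Psi_n(\omega)|+\Big|u^\top Gu-\frac1{\omega-t}\Big|\Big).$$

At each fixed $(t,s)$, both terms tend to zero in probability by Lemmas 7 and 9. Since $\|G\|,\|Q\|\le1$, the resolvent identity shows that they are Lipschitz in $(t,s)$ with constant $O(1+\|\xi\|^2)$. A finite net therefore gives $\Delta_n(\omega)\to0$ in probability.

*Contradiction.* Enumerate these rationals as $\omega_j$. The sum $\sum_j2^{-j}\min(1,\Delta_n(\omega_j))$ tends to zero in probability. We can therefore choose one sample from each failure event so that the sum tends to zero along the chosen samples. Choose a violating pair $(t_n,s_n)$ for each.

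All objects are now deterministic. Let $\nu_n$ and $\varrho_n$ be the spectral measures of $S-t_nD$ at the vectors $\xi+s_ne$ and $u$. They are carried by $(0,\infty)$ and satisfy (6), and $\int\mu^{-2}d\nu_n$ is the risk. This contradicts Lemma 10(a) and proves (2).

*Least squares.* Take $T=0$ and any deterministic bounded $v$. The same selection of samples, now on $\{S\succeq c_-I\}$ and with Lemma 10(b), gives the following formula. In the original scale it holds whenever $\|v\|^2=O(V)$:

$$\|S^{-1}(\xi+v)\|^2=N+\gamma\|w\|^2+\frac{\|v-\gamma(2-\gamma)w\|^2}{(1-\gamma)^3}+o_{\mathbb P}(V).\tag{9}$$

Setting $v=0$ proves (1), because $(1-\gamma)^3+\gamma(2-\gamma)^2=1+\gamma-\gamma^2$. ∎

### C.3 Proof of Corollary 2

The matrix $\mathbb E[r^2xx^\top]$ has trace $n$ and norm $o(n)$. Hence

$$\operatorname{Var}\|\xi\|^2\le n^{-1}\mathbb E[r^4\ell^2]+2n^{-2}\|\mathbb E[r^2xx^\top]\|_F^2\to0 .$$

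It follows that $\mathcal E(\hat\beta_0)\ge\|\xi\|^2/\|S\|^2\ge c_+^{-2}-o_{\mathbb P}(1)$. By (1), $N+\gamma\|w\|^2$ is bounded away from zero. Dividing (1) by (2) gives

$$1\le\Gamma_n\le\frac{N+K(\gamma)\gamma\|w\|^2}{N+\gamma\|w\|^2}+o_{\mathbb P}(1)\le K(\gamma)+o_{\mathbb P}(1).$$

Applying Cauchy–Schwarz and Hölder to $w=-\mathbb E[rx\mathbf 1\{\ell<\gamma/2\}]$ gives

$$\|w\|^2\le\pi_n\|\mathbb E[r^2xx^\top]\|,\qquad \|w\|^2\le\sqrt{\kappa\pi_n}\;\mathbb Er^2 .$$

Either additional hypothesis therefore forces $w\to0$, and so $\Gamma_n\to1$. ∎

### C.4 Proof of Theorem 3

Let $T$ and $v$ correspond to $\lambda_n$, and let $u$ be a unit top eigenvector of $T$. Since $u^\top Su\to1$ in probability, feasibility gives $\|T\|\le2$ for large $n$. On $\Omega$ we have $S\succeq cI$, so $\mathbb E[\mathcal E(\hat\beta_0);\Omega]\le c^{-2}$.

If $\|v\|\to\infty$ along a subsequence, then (4) and (D3) show that $\mathcal E(\hat\beta_{\lambda_n})\to\infty$ in probability, and the claim holds there. We may thus assume that $v$ is bounded.

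We first show that $\mathbb E[\|\xi\|^2;\Omega^c]\to0$. Let $\Omega_i=\{S_i-T\succeq cI\}\subset\Omega$. A unit bottom eigenvector $u_i$ of $S_i-T$ can be chosen independently of $x_i$, and

$$\lambda_{\min}(S-T)\le\lambda_{\min}(S_i-T)+(u_i^\top x_i)^2/n .$$

Hence $\mathbb P(\Omega_i^c)\le\mathbb P(S-T\not\succeq2cI)+1/(cn)\to0$.

Put $\psi_i=r_ix_i/n$, so that $\sum_i\mathbb E\|\psi_i\|^2=1$. For fixed $M$, let

$$\psi_i''=\psi_i\mathbf 1\{\|\psi_i\|>M\},\qquad \xi''=\sum_i\psi_i'',\qquad \xi'=\xi-\xi''.$$

Then $\|\mathbb E\xi'\|\le\sum_i\mathbb E\|\psi_i''\|\le1/M$. By (5), $\mathbb E\|\xi'\|^4$ is bounded, so $\mathbb E[\|\xi'\|^2;\Omega^c]\to0$. Expanding the other square and using $\Omega^c\subset\Omega_i^c$ gives

$$\mathbb E[\|\xi''\|^2;\Omega^c]\le\sum_i\mathbb E\|\psi_i\|^2\,\mathbb P(\Omega_i^c)+\Big(\sum_i\mathbb E\|\psi_i''\|\Big)^2\le o(1)+M^{-2}.$$

Letting $M\to\infty$ proves the assertion.

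Now take the spectral measures of $S-T$ at $\xi+v$ and at $u$, multiply them by $\mathbf 1_\Omega$, and take expectations. By Lemma 7, the first part of Lemma 9, and the assertion just proved, the resulting measures satisfy (6). Lemma 10(a) gives

$$\mathbb E[\mathcal E(\hat\beta_{\lambda_n});\Omega]\ge N+\gamma\|w\|^2-o(1).$$

Repeat the argument with $T=0$, $v=0$ and the same event $\Omega$. Lemma 10(b) gives

$$\mathbb E[\mathcal E(\hat\beta_0);\Omega]=N+K(\gamma)\gamma\|w\|^2+o(1).$$

The theorem follows because $N\ge0$ and $K(\gamma)\ge1$. ∎

## Appendix D. The Extremal Problem and Its Variants

We no longer normalize $V$.

### D.1 Proof of Theorem 4

*The design.* Here $x=ge+(1-J)g_\perp/\sqrt{1-q}$, so $\mathbb E[xx^\top]=I$. Given $J$, the variable $u^\top x$ is centered Gaussian with variance at most $\|u\|^2/(1-q)$. This gives (D1).

The standard Gaussian vector $x_0=ge+g_\perp$ satisfies

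$$\mathbb E\|x-x_0\|^2=2(m-1)(1-\sqrt{1-q})\le2mq.$$

For $\|A\|\le1$, Cauchy–Schwarz gives $\mathbb E|x^\top Ax-x_0^\top Ax_0|\le2m\sqrt{2q}=o(n)$. Since $x_0$ satisfies (D2), so does $x$.

The observations with $J_i=0$ number $(1-q+o_{\mathbb P}(1))n$. They are Gaussian with covariance between $I$ and $I/(1-q)$. The others add $\hat q\,ee^\top$ to $S$, where $\hat q=n^{-1}\sum_iJ_ig_i^2=q+o_{\mathbb P}(1)$. The standard bounds on the extreme singular values of a Gaussian matrix give (D3).

*The residual.* Put $r=\rho(q-J)g+\varepsilon$. Independence and $\mathbb EJ=q$ give $\mathbb E[rx]=0$, so the restricted oracle is $\beta^\dagger$. Direct computation gives

$$V=\frac{\rho^2}n\Big[q^2\big(3(1-q)+m-1\big)+3q(1-q)^2\Big]+\frac{\sigma^2m}n\sim\gamma\rho^2q^2,$$

$$\|\mathbb E[r^2xx^\top]\|=O(\rho^2q),\qquad \mathbb E[r^4\ell^2]=O(\rho^4q^4+\rho^4q/n^2).$$

Since $nq\to\infty$, the residual is diffuse.

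By Gaussian tail bounds, $\mathbf 1\{\ell<\gamma/2\}=J$ outside an event of exponentially small probability. Thus $\pi_n\sim q$. Since $\mathbb E[rx(1-J)]=\rho q(1-q)e$, we also get $\|w-\rho qe\|=o(\rho q)$.

Now $r-x^\top w=-\rho Jg+\varepsilon+x^\top(\rho qe-w)$ and $\mathbb E[Jg^2\ell]=3q/n$. Therefore

$$N=O\big(\rho^2q/n+\sigma^2+\|w-\rho qe\|^2\big)=o(\rho^2q^2).$$

*The risk curve.* Write $\lambda=-sq\mu_m$. In (4) we then have $\|T\|=|s|q$ and $v=s\rho qe$. Fix $M$. With probability tending to one, all $|s|\le M$ are feasible, and replacing $S-T$ by $S$ changes the risk by a uniform factor $1+O(q)$. Formula (9) gives

$$\frac{\mathcal E(\hat\beta_{-sq\mu_m})}{\rho^2q^2}=\gamma+\frac{(s-\gamma(2-\gamma))^2}{(1-\gamma)^3}+o_{\mathbb P}(1).\tag{10}$$

The error is uniform on $|s|\le M$, because $\|S^{-1}(\xi+s\rho qe)\|^2$ is quadratic in $s$ and (9) applies at three fixed points. The limit equals $\gamma$ at $s=\gamma(2-\gamma)$. Its minimum over $-M\le s\le0$ is $\gamma K(\gamma)$, attained at $s=0$.

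It remains to exclude larger positive penalties. Suppose $t=\lambda/\mu_m\ge Mq$. On $\{\|S\|\le c_+\}$, (4) gives

$$\mathcal E(\hat\beta_\lambda)^{1/2}\ge\frac{t\rho-\|\xi\|}{c_++t}\ge\frac{Mq\rho-\|\xi\|}{c_++Mq}=\rho q\Big(\frac{M-\sqrt\gamma}{c_+}+o_{\mathbb P}(1)\Big).$$

The last step uses $\|\xi\|^2/V\to1$, shown in C.3. For large fixed $M$, the right side exceeds $\rho q\sqrt{\gamma K(\gamma)}$ with probability tending to one. This proves the first two limits. The third follows from (10) and Corollary 2. ∎

### D.2 Proof of Proposition 6

*Part 1.* Use the design in (3) with $\Sigma=I$, a unit vector $e$, and a fixed $q\in(0,1-\gamma)$. Take $\beta^\dagger=ne$ and $r=(q-J)g$. The checks of (D1), (D3) and diffuseness in D.1 still apply.

Since $g_i=x_i^\top e$, we have exactly $\xi=qSe-\hat qe$, with $\hat q\to q$ in probability. The penalty $\lambda=-q/n$ has $T=(q/n)I$ and $v=qe$. By (4), its excess risk tends to $q^2$.

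The least-squares error is $qe-\hat qS^{-1}e$. Block inversion gives $S^{-1}e=(e-\hat b)/\hat s^2$. Here $\hat b\perp e$ is the least-squares coefficient of $g$ on the remaining coordinates of $x$, and $\hat s^2\le n^{-1}\sum_ig_i^2=1+o_{\mathbb P}(1)$ is the mean squared residual.

Given the number $n'$ of observations with $J_i=0$, the variable $\|\hat b\|^2$ has the law of $(1-q)\chi^2_{m-1}/\chi^2_{n'-m+2}$, with independent chi-squared variables. Keeping only the error orthogonal to $e$, we obtain

$$\Gamma_n\ge\frac{(1-q)\gamma}{1-q-\gamma}-o_{\mathbb P}(1).$$

Choose $q$ close enough to $1-\gamma$ that the fraction exceeds $L$.

*Part 2.* Use the regular design in (3) with $\Sigma=I$, $\beta^\dagger=e$ and $q=n^{-1/2}$. Add an independent uniform sign $\iota$ to $X$, and take $r=\iota Jg$. Then

$$\xi=Ue,\qquad U=\frac1n\sum_i\iota_iJ_ig_i^2,\qquad \hat\beta_\lambda-\beta^\dagger=(U-\lambda)(S+\lambda I)^{-1}e .$$

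The variable $U$ is symmetric, tends to zero in probability, and is nonzero with probability tending to one. Thus, with probability tending to $1/2$, the penalty $\lambda=U$ is negative and feasible. It then has zero excess risk, while least squares has positive excess risk. ∎
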